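\documentclass[a4paper]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\Vf}{\mathfrak{V}_{<\infty}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{Reals of finite VC dimension with normal reciprocals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Johnson conjectured that the reals whose binary expansions have finite VC dimension form a field. We show that this set is not closed under addition, multiplication or inversion, although it contains the $\Q$-algebra generated by all reals with lacunary binary expansions. Our main example is a family of continuum many algebraically independent lacunary reals, each of VC dimension 2, with the following property. Every polynomial in them over $\Q$ has finite VC dimension, and every other element of the field they generate is absolutely normal. The method also shows that $1/Y$, $\sqrt{Y}$ and $\exp Y$ are almost surely absolutely normal when the binary digits of $Y$ are independent and, for large $n$, the $n$th digit is 1 with probability between $C(\log\log n)/n$ and $(\log n)^{-2}$. Here $C$ is an absolute constant.
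\end{abstract}

\section{Introduction}

A real number can be regarded as an infinite string, namely its binary expansion. Any measure of complexity for strings then sorts the reals into simple and complicated ones. The usual measure is the number $p_S(n)$ of substrings of length $n$ in a string $S$. It is bounded for a rational number, and at least $n+1$ for an irrational one \cite{MH}. At the far end of the scale are the numbers \textit{normal} to a base $\beta$, in which each block of $n$ digits has limiting frequency $\beta^{-n}$. A number is \textit{absolutely normal} if it is normal to every integer base $\beta\geq 2$.

Johnson \cite{J} studied a different measure, the Vapnik-Chervonenkis dimension of a string. Let $\Vf$ be the set of reals for which it is finite. Johnson showed that $\Vf$ contains $\Q$, that it is uncountable, meagre and null, and that it contains no number normal to base 2. He observed that it is closed under addition without carries, and conjectured that it is a subfield of $\R$ \cite[Sections 1.1 and 4.1]{J}. We know of no later work on this conjecture.

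In this paper we disprove the conjecture and find a large ring on which a part of it survives. Call a real \textit{lacunary} if it has the form $\sum_{i\geq1} 2^{-a_i}$, where the $a_i$ are positive integers and $\inf_i a_{i+1}/a_i>1$. We show that sums and products of lacunary reals and rationals always stay in $\Vf$. A single division, however, can lead from one end of the scale to the other. There is a lacunary real $x$ of VC dimension 2 such that
\[
\Q[x]\subseteq\Vf,\qquad\text{while every element of $\Q(x)\setminus\Q[x]$ is absolutely normal.}
\]
The same holds with continuum many algebraically independent reals in place of $x$. The expansion of $x$ has $O(\log n)$ ones among its first $n$ digits. Its VC dimension is the least possible for an irrational number, and so is the order of growth of its complexity, $p_S(n)=O(n)$. The construction is random, and the ratios $a_{i+1}/a_i$ in it are close to 1.

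There is a tradition of producing normal numbers by applying a nonlinear map to a random number with restricted digits. Kaufman \cite{K} proved Fourier decay for nonlinear images of certain Bernoulli convolutions, and Baker and Banaji \cite{BB} treat general self-similar measures. It follows, for example, that a number with independent, identically distributed and biased digits almost surely has an absolutely normal reciprocal. Such numbers have positive entropy, and so infinite VC dimension. For numbers of zero entropy, also called deterministic, Bergelson and Downarowicz \cite{BD} showed that products need not be deterministic. Becher and Lew Deveali \cite{BL} found numbers of linear complexity in base 2 that are normal to all odd bases.

The work closest to ours is that of Manai \cite{M}. He considers a real $Y$ with independent binary digits, the $n$th of which is 1 with probability $p_n$. For a polynomial $P$ of degree $d\geq2$, he proves that $P(Y)$ is almost surely absolutely normal if $p_n(1-p_n)\geq(\log n)^{\Gamma(d)}n^{-(d-1)/d}$, and that the power of $n$ is sharp. These numbers have more than $n^{1/d}$ ones among their first $n$ digits. Manai suggests that for analytic maps the threshold should be $1/n$, up to corrections, and leaves this case open, mentioning the square root and the exponential. We take from these papers the general plan of making a phase linear by conditioning, proving Fourier decay, and finishing with the argument of Davenport, Erd\H{o}s and LeVeque \cite{DEL}. The new difficulty is that a lacunary real has only boundedly many ones between the positions $n$ and $2n$. We meet it with an induction that passes through a number of derivatives of the map proportional to $\log n$.

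Rings built from sparse expansions have also been studied. Baier and Paul \cite{BP} use sums of powers of two as exponents to get an uncountable subring of $\R$ of Hausdorff dimension zero. Sparseness alone does not control VC dimension, so we need a different argument.

\subsection{Plan of the paper}

Section \ref{Sdefs} recalls the definitions and gives a first example. Proposition \ref{Padd} shows that addition and multiplication can leave $\Vf$ as soon as the number of ones between the positions $n$ and $2n$ is allowed to be unbounded. In Section \ref{Sring} we prove Theorem \ref{Tring}, which says that $\Vf$ contains the $\Q$-algebra generated by the lacunary reals.

Section \ref{Snormal} is the main part of the paper. We define a random lacunary real and prove in Theorem \ref{Tnormal} that its image under an analytic map is almost surely absolutely normal, provided that the derivatives of the map are not too small there. The example described above is Theorem \ref{Tmain}.

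The last section returns to independent digits. It confirms the threshold suggested by Manai, up to a factor $\log\log n$, for several standard maps and under the sparseness assumption $p_n\leq(\log n)^{-2}$.

\section{From reals to strings}\label{Sdefs}

We use the definitions of \cite[Section 2]{J}. Each finite substring $s$ of a binary string $S$ gives a set $\{i:s_i=1\}$, and the \textit{VC dimension} of $S$ is the VC dimension of this family of sets. Integers $h_1<\cdots<h_k$ give a \textit{full $k$-mask} if $\langle S_{h_1+t},\ldots,S_{h_k+t}\rangle$ takes all $2^k$ values as $t$ varies. The supremum of such $k$ is the \textit{mask dimension}. It is shown in \cite{J} that the two dimensions differ by at most one, and that their finiteness is unaffected by removing a prefix.

The VC dimension of a real $y$ is that of its binary expansion, with the sign and the point ignored. Complementing a string preserves its mask dimension. So, whatever the sign of $y$, we have $y\in\Vf$ iff the string whose $m$th digit is $\lfloor 2^my\rfloor \bmod 2$ has finite mask dimension.

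For a set $A$ of positive integers write $x_A=\sum_{a\in A}2^{-a}$. The set $A$ is \textit{Sidon} if no positive integer is a difference of two of its elements in more than one way. If $A$ is an infinite Sidon set then $x_A$ has VC dimension 2, and reals of smaller VC dimension are rational \cite[Sections 3.3 and 4.1]{J}.

\medskip
\textbf{Example}: The reals $\sum_i 2^{-2^i}$ and $\sum_i 2^{-i!}$ are lacunary and have VC dimension 2. Every lacunary real has linear complexity. Indeed, if $a_{i+1}\geq(1+\kappa)a_i$ for all $i$, then a substring of length $n$ that starts after position $n/\kappa$ contains at most one 1.
\medskip

A lacunary real has a bounded number of ones in each interval of positions $[N,2N)$. Our first example uses only slightly more.

\begin{proposition}\label{Padd}
Let $\psi$ be a nonnegative function with $\psi(N)\to\infty$. There are disjoint infinite sets $A$ and $B$ such that
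\begin{enumerate}
\item $A\cup B$ is Sidon, and has at most $\psi(N)$ elements in each interval $[N,2N)$;
\item $x_A-x_B$ and $\frac13x_{A\cup B}$ have infinite VC dimension.
\end{enumerate}
In particular $\Vf$ is closed under neither addition nor multiplication.
\end{proposition}

\begin{proof}
We choose a Sidon sequence $c_1<c_2<\cdots$ in stages, with $c_i$ even iff $i$ is odd. At stage $d$, take a word $W_0\cdots W_\ell$ that contains all words of length $d$ and has $W_0=W_\ell=0$. Let $L$ be a large even number. For each $i$ with $W_i\neq W_{i+1}$, in increasing order, choose the next term of the sequence in $[(\ell+i)L,(\ell+i+1)L)$. When $s$ terms have been chosen, the Sidon condition excludes at most $s^3$ values for the next one, so this is possible for large $L$. We also require that $\ell L$ is more than twice every term from an earlier stage, and that $\psi(N)\geq\ell$ for $N\geq\ell L/2$. Then (1) holds for $A=\{c_1,c_3,\ldots\}$ and $B=\{c_2,c_4,\ldots\}$.

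Suppose $a<b$, with $a$ even and $b$ odd. The ones of $2^{-a}-2^{-b}$ are in the positions of $(a,b]$. The ones of $(2^{-a}+2^{-b})/3$ are in the even positions of $(a,b]$ and in position $b$. So both numbers in (2) have a 1 in an even position $m$ iff an odd number of the $c_i$ are less than $m$. Each stage adds an even number of terms, and therefore the digit in position $(\ell+i)L$ is $W_i$. Thus $0,L,\ldots,(d-1)L$ give a full $d$-mask.
\end{proof}

\section{A ring of reals of finite VC dimension}\label{Sring}

The trouble in Proposition \ref{Padd} comes from long carries. To control carries we work with the real numbers $2^my$ modulo 1 and pass to digits only at the end.

\begin{definition}
A function $T:\Z\to\R$ is \textit{flat} if there is a constant $c$ with the following property. For all $k\geq2$ and all integers $h_1,\ldots,h_k$, not necessarily distinct, the vectors
\[
\langle T(h_1+t),\ldots,T(h_k+t)\rangle,\qquad t\in\Z,
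\]
lie in a union of at most $k^c$ linear subspaces of $\R^k$, each of dimension at most $c$. A \textit{lift} of a real $y$ is a bounded flat function $T$ such that $T(m)\equiv2^my \pmod 1$ for all $m\in\Z$.
\end{definition}

Periodic functions are flat, and so is $m\mapsto2^m$. Linear combinations of flat functions are flat, so the reals that have a lift form an additive group. Multiplying by the indicator of a half-line also preserves flatness, since it applies one of at most $k+1$ coordinate projections to each vector.

\begin{lemma}\label{Llift}
A real that has a lift belongs to $\Vf$.
\end{lemma}

\begin{proof}
Let $T$ be a lift of $y$. Then $\lfloor2^{m+1}y\rfloor\equiv\lfloor2T(m)\rfloor \pmod 2$. Because $T$ is bounded, the integers $\lfloor 2T(h_i+t)\rfloor$, $1\leq i\leq k$, are determined by the signs of $O(k)$ fixed affine functions of the vector $\langle T(h_i+t)\rangle_i$. On a space of dimension at most $c$ these functions have $O(k^c)$ sign patterns. A full $k$-mask therefore requires $2^k=O(k^{2c})$, which bounds $k$.
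\end{proof}

The next lemma lets us shift and rescale a flat function arbitrarily on each dyadic block.

\begin{lemma}\label{Lglue}
Let $T$ be flat, and let $\lambda_j\in\R$ and $b_j\in\Z$ for $j\geq0$. Define $T^*(m)=\lambda_jT(m-b_j)$ for $2^j\leq m<2^{j+1}$, and $T^*(m)=0$ for $m\leq0$. Then $T^*$ is flat.
\end{lemma}

\begin{proof}
Fix $h_1\leq\cdots\leq h_k$. Given $t$, let $p$ be the least index with $h_p+t>0$. (If there is none, the vector is zero.) For $i\geq p$ put $j_i=\lfloor\log_2(h_i+t)\rfloor$. Call such an index \textit{near} if $h_i-h_p\leq h_p+t$, and \textit{far} otherwise. For a near index $j_i-j_p\in\{0,1\}$. For a far index $j_i-\lfloor\log_2(h_i-h_p)\rfloor\in\{0,1\}$.

Let the \textit{type} of $t$ consist of $p$, the set of near indices with $j_i=j_p$, the set of the other near indices, and the values $j_i$ at the far indices. The first three items are given by three cut points in $\{1,\ldots,k\}$. Once they are fixed, each far $j_i$ is a nondecreasing function of $t$ with at most two values. So there are at most $(k+1)^4$ types.

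Now fix the type, and consider $\langle T^*(h_i+t)\rangle_i$. On each of the two near sets it is a scalar multiple of $\langle T(h_i+t')\rangle_i$ for some $t'$. On the far set it is the image of $\langle T(h_i-b_{j_i}+t)\rangle_i$ under a fixed diagonal map, and the integers $h_i-b_{j_i}$ are fixed. Its other coordinates vanish. If $c$ is the constant for $T$, the vectors of this type lie in at most $k^{3c}$ subspaces of dimension at most $3c$.
\end{proof}

\begin{theorem}\label{Tring}
If $x_1,\ldots,x_r$ are lacunary reals and $P$ is a polynomial with rational coefficients, then $P(x_1,\ldots,x_r)\in\Vf$.
\end{theorem}

\begin{proof}
It suffices to find a lift of $y=\alpha x_1\cdots x_r$, where $\alpha\in\Q$ and repeated factors are allowed. We use induction on $r$. If $r=0$, then $2^m\alpha \bmod 1$ is periodic from some $m_0$ on. We use these values for $m\geq m_0$, and $2^m\alpha$ for $m<m_0$.

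Let $r\geq1$. For each nonempty $I\subseteq\{1,\ldots,r\}$ let $T_I$ be a lift of $y_I=\alpha\prod_{i\notin I}x_i$. Note that $\alpha$ is one of the $y_I$. Fix $N=2^j$. Let $u_i$ be the sum of the terms $2^{-a}$ of $x_i$ with $a\leq N/r$, and $v_i$ the sum of those with $N/r<a\leq2N$. By lacunarity the number of terms in $v_i$ is bounded independently of $N$. Expanding $\prod_i(x_i-v_i)$ gives
\[
y=\alpha\prod_i(x_i-v_i)-\sum_{I\neq\emptyset}(-1)^{|I|}\,y_I\prod_{i\in I}v_i .
\]
Now $0\leq x_i-v_i-u_i\leq2^{-2N}$, and $s=2^N\prod_iu_i$ is an integer. Hence
\[
\prod_i(x_i-v_i)=2^{-N}s+\eta,\qquad 0\leq\eta\leq r2^{-2N}.
\]
For $m\geq N$ we may reduce $s$ modulo the denominator of $\alpha$ without changing $2^{m-N}s\alpha$ modulo 1. It follows that on the block $N\leq m<2N$, the number $2^my$ is congruent modulo 1 to $\alpha\eta2^m$ plus a bounded number of terms $\pm T_I(m-b)$. The list of terms depends on $N$ but not on $m$, and $|\alpha\eta2^m|\leq r|\alpha|$ on the block.

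Define $T$ by these expressions for $m\geq1$, and by $2^my$ for $m\leq0$. Then $T$ is bounded. After padding the lists with terms of coefficient zero, the part of $T$ on $m\geq1$ is a finite sum of functions as in Lemma \ref{Lglue}. So $T$ is a lift of $y$.
\end{proof}

A set with boundedly many elements in each $[N,2N)$ is a finite disjoint union of lacunary or finite sets, so Theorem \ref{Tring} covers such sets too. By Proposition \ref{Padd}, the bound cannot be replaced by any function tending to infinity.

\section{Lacunary reals with normal reciprocals}\label{Snormal}

We write $\|y\|$ for the distance from $y$ to the nearest integer, and $e(y)=\exp(2\pi iy)$. The idea of this section is as follows. Adding a few ones to $x$, in late positions $a_i$, adds the shifted copies $2^{-a_i}f'(x)$ to $f(x)$. Unless these copies cancel, $f(x)$ will have many times more digit changes than $f'(x)$ had on a somewhat shorter stretch. In the same way $f'(x)$ inherits digit changes from $f''(x)$, and so on. For a polynomial this process stops after a bounded number of steps, but for a map such as $1/x$ it does not. Our first task is to bound the probability of cancellation.

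\subsection{Sums of random shifts}

Define
\[
w(y)=\sum_{m\geq0}\|2^{-m}y\|,\qquad w_2(y)=\sum_{m\geq0}\|2^{-m}y\|^2 .
\]
One may think of either as the number of digit changes in the integer part of $y$.

\begin{lemma}\label{Lweight}
The following hold.
\begin{enumerate}
\item The function $w$ is even and subadditive, and $w(y/2)\leq w(y)\leq2|y|$.
\item $2w_2(y)\leq w(y)\leq\frac12+8w_2(y)$.
\item If $|y|\geq1$, then $w(y)\geq1$ and $w_2(y)\geq w(y)/16$.
\item $\|\sum_t y_t\|^2\geq\sum_t\|y_t\|^2-2\sum_{t<t'}\|y_t\|\,\|y_{t'}\|$ for any finite list of reals $y_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (1) and the first inequality of (2) are immediate. Put $\tau_m=\|2^{-m}y\|$. If $m\geq1$ and $\tau_m\leq1/4$, then $\tau_m=\tau_{m-1}/2$. So the terms with $\tau_m\leq1/4$ add up to at most $1/4+w(y)/2$. The others add up to at most $4w_2(y)$, which proves (2).

For (3), choose $m\geq0$ with $z=2^{-m}|y|\in[1/2,1]$. The terms from the $m$th on add up to $(1-z)+z=1$, and the second claim then follows from (2). Statement (4) follows by induction from $\|y+y'\|^2\geq(\|y\|-\|y'\|)^2$ and the triangle inequality.
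\end{proof}

The next lemma compares cancellation among many shifts of $y$ with cancellation between two. It will matter that the coefficient 8 does not depend on $K$, and that $\varepsilon$ can be as small as we like.

\begin{lemma}\label{Lshifts}
Let $K\geq1$ be an integer, let $\varepsilon>0$, and put $\omega=32K+10$. Let $J_1,\ldots,J_\omega$ be disjoint intervals of $L$ integers each, let $b$ be their largest element, and suppose $|2^{-b}y|\geq1$. For $R>0$ put
\[
\pi(R)=\frac1L\,\bigl|\{1\leq h<L:\ w(2^{-b}(2^h-1)y)<R\}\bigr| .
\]
Let $D>0$, and let $E\subseteq J_1\times\cdots\times J_\omega$ satisfy
\begin{equation}\label{Ediam}
w\Bigl(y\sum_{i=1}^\omega(2^{-a_i'}-2^{-a_i})\Bigr)<D\qquad\text{for all }\mathbf a,\mathbf a'\in E.
\end{equation}
Then, with $C$ depending only on $K$ and $\varepsilon$,
\[
\frac{|E|}{L^\omega}\leq\frac4L+8\pi(D/K)+2\varepsilon\pi(D)+C\Bigl(\frac DL\Bigr)^5 .
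\]
\end{lemma}

\begin{proof}
If $E$ is too large, we will walk inside it by steps of weight at least $D/K$ that hardly interfere with each other, and so contradict (\ref{Ediam}).

For distinct $a,a'$ in the same interval $J_i$, put $u(a,a')=(2^{-a'}-2^{-a})y$. With $h=|a-a'|$ we have $|u(a,a')|=2^{-\max(a,a')}(2^h-1)|y|\geq1$, and
\[
w(u(a,a'))\geq w(2^{-b}(2^h-1)y).
\]
Call $a$ and $a'$ \textit{neighbours} if $w(u(a,a'))<D$. At most $L\pi(D)$ values of $h$ occur as distances between neighbours. Likewise, for given $a$, there are at most $2L\pi(D/K)$ elements $a'\neq a$ with $w(u(a,a'))<D/K$. Put
\[
\Theta=2+4L\pi(D/K)+\varepsilon L\pi(D).
\]

\textit{Step 1: overlaps are rare.} To each $a$ attach the sequence
\[
\sigma_a(m)=\frac1\Theta\sum_{a'\text{ a neighbour of }a}\|2^{-m}u(a,a')\|,\qquad m\geq0.
\]
We claim that
\begin{equation}\label{Esigma}
\sum_{m\geq0}\sigma_a(m)\leq\frac{2D}\varepsilon\quad\text{for each }a,\qquad
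\sum_{a\in J_i}\sigma_a(m)\leq\frac{2D}\varepsilon\quad\text{for each $i$ and $m$}.
\end{equation}
The first bound holds because $a$ has at most $2L\pi(D)$ neighbours. For the second, fix $h$ and consider the pairs of neighbours $\{a-h,a\}$ in $J_i$. If $a^*$ is the least $a$ that occurs, then the sum of $\|2^{-m}u(a-h,a)\|$ over these pairs is at most
\[
\sum_{a\geq a^*}\|2^{-m-a}(2^h-1)y\|\leq w(u(a^*-h,a^*))<D .
\]
Each pair is counted twice and there are at most $L\pi(D)$ values of $h$. This gives (\ref{Esigma}).

Let $\delta=1/(256K\omega)$, and use a dot for the inner product of sequences. Say that $a$ and $a'$ \textit{overlap} if $\sigma_a\cdot\sigma_{a'}>\delta D$. For fixed $a'$ and uniform $a\in J_i$, the mean of $\sigma_a\cdot\sigma_{a'}$ is at most $4D^2/(\varepsilon^2L)$ by (\ref{Esigma}). So they overlap with probability at most $4D/(\varepsilon^2\delta L)$.

Call an index $i$ \textit{bad} for $\mathbf a$ if $a_i$ overlaps some $a_j$ with $j<i$, and \textit{good} otherwise. Revealing the coordinates in order shows that the proportion of points of $J_1\times\cdots\times J_\omega$ with five or more bad indices is at most
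\[
\binom\omega5\Bigl(\frac{4\omega D}{\varepsilon^2\delta L}\Bigr)^5=C\Bigl(\frac DL\Bigr)^5 .
\]
This defines $C$.

\textit{Step 2: pruning.} A \textit{line} is a set of $L$ points of the product that differ only in one coordinate. Starting from $E$, call a line \textit{thin} if it contains at most $\Theta$ points of the current set. As long as some point of the set lies on at least $\omega/2$ thin lines, delete it and charge it to each of those lines. There are $\omega L^{\omega-1}$ lines and each is charged at most $\Theta$ times. So the number of deleted points, divided by $L^\omega$, is at most
\[
2\Theta/L=4/L+8\pi(D/K)+2\varepsilon\pi(D).
\]
Let $E'$ be the set that remains. If the lemma fails, then $E'$ contains a point $\mathbf a$ with at most four bad indices. Fix this point. From now on ``good'' refers to $\mathbf a$. Note that $\sigma_{a_i}\cdot\sigma_{a_j}\leq\delta D$ for distinct good $i$ and $j$.

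\textit{Step 3: the walk.} We take $s=16K$ random steps in $E'$, starting at $\mathbf a$. Each point of $E'$ lies on more than $16K+5$ lines that are not thin. So at step $t$ we can let $i_t$ be the least good index, not used before, for which the line through the current point in direction $i_t$ is not thin. The $i_t$th coordinate is still $a_{i_t}$. By (\ref{Ediam}), the other points of $E'$ on this line replace it by neighbours $a'$. Since $1+2L\pi(D/K)\leq\Theta/2$, more than $\Theta/2$ of them have $w(u(a_{i_t},a'))\geq D/K$. Move to one of these, chosen uniformly. Put $u_t=u(a_{i_t},a')$ and $z_t(m)=\|2^{-m}u_t\|$.

By Lemma \ref{Lweight}(3) we have $z_t\cdot z_t\geq D/(16K)$. Given the earlier steps, the expectation of $z_t$ is at most $2\sigma_{a_{i_t}}$ in each coordinate. Using this first for $t'$ and then for $t$, we get for each $t$
\[
\E\sum_{t'>t}z_t\cdot z_{t'}
\leq2\,\E\sum_{\substack{i\text{ good}\\ i\neq i_t}}z_t\cdot\sigma_{a_i}
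\leq4\,\E\sum_{\substack{i\text{ good}\\ i\neq i_t}}\sigma_{a_{i_t}}\cdot\sigma_{a_i}
\leq4\omega\delta D=\frac D{64K}.
\]
Lemma \ref{Lweight}(4) now gives
\[
\E\,w_2(u_1+\cdots+u_s)\geq s\Bigl(\frac D{16K}-\frac{2D}{64K}\Bigr)=\frac D2 .
\]
But the walk ends in $E$, so (\ref{Ediam}) and Lemma \ref{Lweight}(2) show that $w_2(u_1+\cdots+u_s)<D/2$ for every outcome. This is a contradiction.
\end{proof}

\subsection{A random lacunary real}

Fix, once and for all, an integer $K\geq41$ and a number $\varepsilon>0$ such that
\begin{equation}\label{Econst}
8\cdot100^5\,(41/K)^{1/2}+2\varepsilon\cdot4100^5\leq100^{-5}.
\end{equation}
Let $\omega=32K+10$, and fix a power of two $q\geq400\omega$. These are absolute constants.

For each $j$ with $2^j\geq2q$, divide the integers of $[2^j,2^{j+1})$ into $2q$ consecutive intervals of equal length. Keep the first, the third, and so on, and call these intervals \textit{slots}. For each slot $J$ choose $a_J\in J$ uniformly and independently. For an integer $M\geq1$ define
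\[
X_M=\sum_{J:\ \min J\geq M}2^{-a_J}\ \in\ [0,2^{1-M}].
\]
Consecutive exponents have ratio at least $1+1/(4q)$, so $X_M$ is always lacunary. For all large real $n$ the slots have the following properties.
\begin{enumerate}
\item[(S1)] A slot that starts in $[0.98n,n]$ has between $n/(5q)$ and $n/(2q)$ elements.
\item[(S2)] Some slot starts in every closed subinterval of $[0.98n,n]$ of length $n/q$.
\item[(S3)] The interval $[0.98n,0.99n]$ contains $\omega$ slots of equal length.
\end{enumerate}
For (S3), note that this interval has a subinterval of length $0.005n\geq2\omega n/q$ inside a single dyadic block.

\begin{proposition}\label{Pdecay}
There is an absolute constant $C$ such that the following holds for all real $N\geq C$ and all integers $1\leq M\leq N^{1/3}$. Let $f$ be a smooth real function on $[0,2^{1-M}]$ such that
\[
2^{-M}\leq|f^{(k)}|\leq2^M\quad\text{on this interval, for }1\leq k\leq\log N.
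\]
Then $|\E\,e(\xi f(X_M))|\leq C(\log N)^{-2}$ when $|\xi|=2^N$.
\end{proposition}

\begin{proof}
All implied constants are absolute, and $N$ is large. Write $X=X_M$,
\[
r=\lfloor\tfrac14\log_{100}N\rfloor,\qquad N_k=100^{-k}N\quad(0\leq k\leq2r).
\]
Then $N_k\geq N^{1/2}$ and $2r+1\leq\log N$. We now let the frequency $\xi$ vary, and write $n=n(\xi)=\log_2|\xi|$. We will always have $N^{1/2}/q\leq n\leq N$, and so $M\leq n/200$.

Let $g=f^{(k)}$ with $0\leq k<2r$. Select at most $\omega$ slots in $[0.98n,\infty)$, let $a_i$ be the positions chosen in them, and write $X=X'+\sum_i2^{-a_i}$. Then $X'$ is independent of the $a_i$. Since $|g''|\leq2^M$, Taylor's theorem gives
\begin{gather}
\xi g(X)=\xi g(X')+\xi g'(X')\sum_i2^{-a_i}+O(2^{-n/2}),\label{Elin}\\
2^{-0.98n}\,\xi\,\bigl(g'(X)-g'(X')\bigr)=O(2^{-n/2}).\label{Eder}
\end{gather}

\textit{Step 1: there are many digit changes.} Put
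\[
V_k(\xi)=\sum_{0\leq m\leq n(\xi)/20}\|2^{-m}\xi f^{(k)}(X)\|^2,\qquad
G(D,n)=\Bigl(\frac Dn\Bigr)^5+\frac{D^{1/2}}n .
\]
For $1\leq k\leq2r$, let $B_k$ be the least constant such that
\[
\Prob(V_k(\xi)<D)\leq B_k\,G(D,n(\xi))\qquad\text{whenever $D\geq1$ and $N_k/q\leq n(\xi)\leq N$.}
\]
Here $G\geq1/N$, so $B_k\leq N$. We claim that
\begin{equation}\label{Erec}
B_k\leq100^{-5}B_{k+1}+O(1)\qquad(1\leq k<2r).
\end{equation}

Fix $k$, $D$ and $\xi$, and let $g=f^{(k)}$. Select the $\omega$ slots of (S3). Let $L\geq n/(5q)$ be their length and $b$ their largest element. Condition on $X'$ and put $y=\xi g'(X')$, so that $|2^{-b}y|\geq2^{0.01n-M}\geq1$. Let $E$ be the set of choices $\mathbf a$ in these slots for which $V_k(\xi)<D$.

For $\mathbf a,\mathbf a'\in E$, consider $u=y\sum_i(2^{-a_i'}-2^{-a_i})$. By (\ref{Elin}) and the triangle inequality, the terms of $w_2(u)$ with $m\leq n/20$ add up to at most $(2\sqrt D+o(1))^2$. The other terms add up to $o(1)$, because $|u|\leq\omega2^{0.025n}$. Hence $w_2(u)\leq5D$, and $w(u)<41D$ by Lemma \ref{Lweight}(2). Lemma \ref{Lshifts} gives
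\begin{equation}\label{Econd}
\Prob(V_k(\xi)<D\mid X')\leq8\pi(41D/K)+2\varepsilon\pi(41D)+O(G(D,n)),
\end{equation}
where $\pi$ depends on $X'$ through $y$.

Next we show that
\begin{equation}\label{Epi}
\E\,\pi(R)\leq B_{k+1}\,G(R,n/100)\qquad\text{for every }R>0.
\end{equation}
If $R\leq1$, then $\pi(R)=0$ by Lemma \ref{Lweight}(3). Let $R>1$ and $1\leq h<L$, and put $\xi_h=2^{-b}(2^h-1)\xi$. Since $0.98n\leq b-h<b\leq0.99n$, we have $n/100\leq n(\xi_h)\leq n/50$. If $h$ is counted by $\pi(R)$, then $w(\xi_hg'(X'))<R$. By (\ref{Eder}) and Lemma \ref{Lweight} this implies
\[
V_{k+1}(\xi_h)\leq\tfrac12w(\xi_hg'(X))\leq R/2+o(1)<R .
\]
The probability of this is at most $B_{k+1}G(R,n/100)$, which proves (\ref{Epi}).

By (\ref{Econst}),
\[
8\,G(41D/K,n/100)+2\varepsilon\,G(41D,n/100)\leq100^{-5}G(D,n).
\]
So (\ref{Erec}) follows from (\ref{Econd}) and (\ref{Epi}). Iterating it $r$ times, we obtain
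\begin{equation}\label{EB}
B_k\leq100^{-5r}N+O(1)=O(1)\qquad(1\leq k\leq r).
\end{equation}

\textit{Step 2: a small gain at each derivative.} Put $\rho=(\log N)^{-1/2}$ and
\[
\Phi_k=\sup\{|\E\,e(\xi f^{(k)}(X))|:\ N_k\leq n(\xi)\leq N\}.
\]
We claim that
\begin{equation}\label{EPhi}
\Phi_k\leq(1-\rho)\Phi_{k+1}+O(\rho^5)\qquad(0\leq k<r).
\end{equation}
Since $\Phi_r\leq1$, this will give $\Phi_0\leq\exp(-\rho r)+O(\rho^4)=O((\log N)^{-2})$, as required.

Fix $k$ and $\xi$, and let $g=f^{(k)}$. Select two slots $J,J'\subseteq[0.98n,0.99n]$. By (S2), select a third slot $I$ such that $n'=n-\min I-1$ lies in $[n/q,2n/q]$. Write
\[
\zeta_a=e(2^{-a}\xi g'(X)),\qquad Z_H=\frac1{|H|}\sum_{a\in H}\zeta_a\quad\text{for }H=J,J',I.
\]
Apply (\ref{Elin}) to these three slots, and average over their three positions with $X'$ fixed. The average of the main term factors as a product. By (\ref{Eder}) we may then replace $g'(X')$ by $g'(X)$ in each factor. This gives
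\begin{align*}
|\E\,e(\xi g(X))|&\leq\E\,|Z_JZ_{J'}Z_I|+O(2^{-n/2})\\
&\leq(1-\rho)\,\frac{\E|Z_J|^2+\E|Z_{J'}|^2}2+\Prob(|Z_I|>1-\rho)+O(2^{-n/2}).
\end{align*}
For distinct $a,a'\in J$, the frequency $(2^{-a}-2^{-a'})\xi$ has modulus between $2^{n/100}$ and $2^n$. Expanding the square therefore gives $\E|Z_J|^2\leq\Phi_{k+1}+1/|J|$, and the same holds for $J'$.

It remains to treat $Z_I$. Since $\zeta_{a-1}=\zeta_a^2$, we have
\[
|\zeta_{a-1}-\zeta_a|=|\zeta_a-1|\geq4\|2^{-a}\xi g'(X)\|.
\]
Let $\xi'=2^{-\min I-1}\xi$, so that $n(\xi')=n'$. By (S1) we have $n'/20+2\leq|I|\leq n'$. Hence
\[
16\,V_{k+1}(\xi')\leq\sum_{a-1,\,a\in I}|\zeta_{a-1}-\zeta_a|^2\leq4\sum_{a\in I}|\zeta_a-Z_I|^2=4|I|\,(1-|Z_I|^2).
\]
So $|Z_I|>1-\rho$ implies $V_{k+1}(\xi')<\rho n'$. We have $n'\geq N_k/q$ and $\rho n'\geq1$, so by (\ref{EB}) this event has probability $O(\rho^5+N^{-1/4})=O(\rho^5)$. The errors $1/|J|$, $1/|J'|$ and $2^{-n/2}$ are also $O(\rho^5)$. This proves (\ref{EPhi}).
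\end{proof}

\subsection{Normality}

\begin{definition}
A real analytic function $f$ is \textit{nondegenerate at} a point $x$ of its domain if there is $c>0$ such that $|f^{(k)}(x)|\geq2^{-ck^c}$ for all $k\geq1$.
\end{definition}

\textbf{Example}: The functions $1/x$, $\sqrt x$, $\exp x$ and $\log x$ are nondegenerate at every $x>0$. A polynomial is nondegenerate nowhere.

\begin{theorem}\label{Tnormal}
Let $X=X_{M_0}$ for some $M_0\geq1$, and let $f$ be real analytic on an open set $U\subseteq\R$. With probability one the following holds: if $X\in U$ and $f$ is nondegenerate at $X$, then $f(X)$ is absolutely normal.
\end{theorem}

\begin{proof}
We use the argument of \cite{DEL}, restricted to suitable events. Fix a base $\beta\geq2$ and an integer $h\neq0$. When $X\in U$, put
\[
A_T=\frac1T\sum_{0\leq t<T}e(h\beta^tf(X)).
\]
For large $T$ let $M=\lfloor T^{1/7}\rfloor$ and $x_T=X-X_M$, so that $x_T$ is independent of $X_M$. Let $\Omega_T$ be the event that $[x_T,x_T+2^{1-M}]\subseteq U$, and that $2^{-M}\leq|f^{(k)}|\leq2^M$ on this interval for $1\leq k\leq2\log T$. This event depends only on $x_T$.

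If $0\leq t'<t<T$ and $t\geq T^{1/2}$, then $N=\log_2|h(\beta^t-\beta^{t'})|$ lies between $T^{1/2}-1$ and $T^2$. So, given a value of $x_T$ for which $\Omega_T$ holds, Proposition \ref{Pdecay} applies to the function $f(x_T+\cdot)$ at the frequencies $\pm h(\beta^t-\beta^{t'})$. This covers all but $O(T)$ of the $T^2$ terms in the expansion of $|A_T|^2$. Hence $\E(1_{\Omega_T}|A_T|^2)=O((\log T)^{-2})$, and almost surely
\[
\sum_T1_{\Omega_T}\frac{|A_T|^2}T<\infty .
\]

Suppose now that $f$ is nondegenerate at $X$. For $1\leq k\leq2\log T+1$ we then have $|f^{(k)}(X)|\geq2^{-o(M)}$, and Cauchy's estimates give $|f^{(k)}|\leq2^{o(M)}$ on a fixed neighbourhood of $X$. The interval $[x_T,x_T+2^{1-M}]$ contains $X$. By the mean value theorem, $\Omega_T$ holds for all large $T$. Thus $\sum_T|A_T|^2/T$ converges.

If $|A_T|\geq\eta>0$, then $|A_{T'}|\geq\eta/2$ for $T\leq T'\leq(1+\eta/4)T$. These $T'$ contribute to the series at least a positive amount depending only on $\eta$. Therefore $A_T\to0$. There are countably many pairs $(\beta,h)$, so Weyl's criterion finishes the proof.
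\end{proof}

\begin{corollary}\label{Crational}
Let $X=X_{M_0}$, and let $f$ be a rational function with real coefficients that is not a polynomial. Then $f(X)$ is almost surely defined and absolutely normal.
\end{corollary}

\begin{proof}
For large $R$, take a slot $J\subseteq[0.98R,0.99R]$ and condition on the choices in all other slots. The $|J|\geq R/(5q)$ possible values of $X$ are at least $2^{1-R}$ apart. Hence
\begin{equation}\label{Eball}
\Prob(|X-z|<2^{-R})\leq5q/R\qquad\text{for every }z\in\mathbb C.
\end{equation}
In particular the law of $X$ has no atoms.

Write $f=P/Q$ with $Q$ monic. Then $f^{(k)}=P_k/Q^{k+1}$, where $P_k$ is a nonzero polynomial of degree $O(k)$. Almost surely $X$ is not a root of $Q$ or of any $P_k$. Near infinity, $f(z)$ is a polynomial plus $\gamma z^{-l}(1+O(1/z))$, with $\gamma\neq0$ and $l\geq1$. So for $k>\deg P$ the leading coefficient of $P_k$ is $\pm\gamma\,l(l+1)\cdots(l+k-1)$, which has modulus at least $|\gamma|$.

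By (\ref{Eball}), the probability that $X$ is at distance less than $2^{-k^3}$ from some root of $P_k$ is $O(k^{-2})$. By the Borel-Cantelli lemma, almost surely $|f^{(k)}(X)|\geq2^{-O(k^4)}$ for all large $k$. So $f$ is nondegenerate at $X$, and Theorem \ref{Tnormal} applies.
\end{proof}

\subsection{A field in which every element is simple or normal}

To pass from one real to continuum many we use a theorem of Mycielski \cite{My}. It says that, given countably many Lebesgue null sets $R_i\subseteq\R^{r_i}$, there is a nonempty perfect subset of $\R$ such that no tuple of distinct elements of it lies in any $R_i$.

The same holds with any atomless Borel probability measure $\mu$ on $\R$ and its powers in place of Lebesgue measure, if we ask only for a set of cardinality continuum. Indeed $\R$ is diffeomorphic to $(0,1)$, and the quantile function of $\mu$ is an injection that carries Lebesgue measure on $(0,1)$ to $\mu$.

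\begin{theorem}\label{Tmain}
There is a set $\mathcal X\subseteq(0,1)$ of cardinality continuum, algebraically independent over $\Q$, for which the following hold.
\begin{enumerate}
\item Every element of $\mathcal X$ is lacunary and has VC dimension 2.
\item Every element of the ring $\Q[\mathcal X]$ has finite VC dimension.
\item Every element of the field $\Q(\mathcal X)$ outside $\Q[\mathcal X]$ is absolutely normal.
\end{enumerate}
In particular, every irrational element of $\Q[\mathcal X]$ has finite VC dimension and an absolutely normal reciprocal.
\end{theorem}

\begin{proof}
If the exponents of $X_{M_0}$ do not form a Sidon set, then one of them, say $a_J$, equals $a+a'-a''$ for some smaller exponents $a,a',a''$. For a slot $J\subseteq[2^j,2^{j+1})$ this has probability $O(j^32^{-j})$, and there are $q$ such slots for each $j$. So we can fix $M_0$ such that the exponents form a Sidon set with positive probability. Let $\mu$ be the law of $X_{M_0}$ conditioned on this event. It has no atoms, $\mu$-almost every real satisfies (1), and the conclusion of Corollary \ref{Crational} holds $\mu$-almost everywhere.

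Because $\mu$ has no atoms, Fubini's theorem shows that $\mu^r$-almost every $r$-tuple is algebraically independent over $\Q$.

Let $F\in\Q(t_1,\ldots,t_r)$ not be a polynomial. Write $F=P/Q$ in lowest terms, and suppose, as we may, that $Q$ involves $t_1$. By Gauss's lemma, $Q$ does not divide $P$ in $\Q(t_2,\ldots,t_r)[t_1]$. So whenever $x_2,\ldots,x_r$ are algebraically independent, $F(\cdot,x_2,\ldots,x_r)$ is a real rational function that is not a polynomial. By Corollary \ref{Crational} and Fubini's theorem, the value of $F$ is absolutely normal $\mu^r$-almost everywhere.

We have named countably many null sets. Mycielski's theorem gives an algebraically independent set $\mathcal X$ of cardinality continuum that satisfies (1) and (3). Statement (2) follows from Theorem \ref{Tring}.
\end{proof}

\section{Independent digits and open questions}

The digits of $X_M$ are not independent, since each slot contains exactly one 1. However, a real with sparse independent digits contains a copy of $X_M$ as soon as almost no slot is empty. This transfers Theorem \ref{Tnormal} to the model of \cite{M}.

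\begin{corollary}\label{Cindep}
There is an absolute constant $C$ with the following property. Let $Y=x_A$, where each positive integer $n$ belongs to $A$ independently with probability $p_n$, and suppose that
\[
\frac{C\log\log n}n\leq p_n\leq\frac1{(\log n)^2}\qquad\text{for all large }n.
\]
Let $f$ be the square root, the exponential, the logarithm, or a fixed real rational function that is not a polynomial. Then $f(Y)$ is almost surely absolutely normal.
\end{corollary}

\begin{proof}
Take $C=10q$. We construct $A$ as follows, making all choices independently. For each slot $J$ take uniform points $a_{J,1},a_{J,2},\ldots\in J$, and a Poisson variable $\nu_J$ with mean $\lambda_J=|J|\min_{n\in J}p_n$. Mark the points $a_{J,i}$ with $i\leq\nu_J$. The integers $n\in J$ are then marked independently, each with probability $1-\exp(-\lambda_J/|J|)\leq p_n$. Let $A$ consist of the marked integers and of extra integers, added independently with the probabilities needed to bring the total for each $n$ up to $p_n$.

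Let $X=\sum_J2^{-a_{J,1}}$, which has the law of $X_1$. Let $A'\subseteq A$ consist of the extra integers and the points $a_{J,i}$ with $2\leq i\leq\nu_J$. Then $A'$ is independent of $X$. For $J\subseteq[2^j,2^{j+1})$ and large $j$ we have $\lambda_J\geq2\log j$, so
\[
\Prob(\nu_J=0)\leq j^{-2},\qquad\Prob(a_{J,1}\in A')\leq\max_{n\in J}p_n=O(j^{-2}).
\]
Almost surely only finitely many of these events occur, and then $Y-X-x_{A'}$ is rational. Now condition on $A'$, and apply Theorem \ref{Tnormal} or Corollary \ref{Crational} to the countably many functions $f(x_0+\cdot)$ with $x_0\in x_{A'}+\Q$.
\end{proof}

The power of $n$ in the lower bound cannot be improved. As Manai points out, if $\sum_np_n$ converges then $Y$ is almost surely rational, and then $1/Y$ is not normal.

We end with two questions that our methods leave open.

\medskip
\textbf{Question}: Does $\Vf$ contain any field other than $\Q$? Theorem \ref{Tmain} shows that no such field lies inside $\Q(\mathcal X)$, but we cannot rule out even $\Q(\sqrt2)$.

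\medskip
\textbf{Question}: Can the ratios $a_{i+1}/a_i$ in Theorem \ref{Tmain} be bounded below by 2? Our proof needs many ones between the positions $n/2$ and $n$, where their effect on the $n$th digit is linear. It says nothing about the reciprocal of $\sum_i2^{-2^i}$.

\end{document}
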